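\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sv}{sv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The $\gamma_2$ Norm and the Max-Error Matrix Mechanism\\ to High Accuracy in $\tO(N^{5/2})$ Operations}}
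\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix mechanism with the smallest worst-case error for a workload $W$ is given by a factorization attaining the norm $\gamma_2(W)$. Its dual potential, $2\|D_u^{1/2}WD_v^{1/2}\|_*$, is the two-sided form of the potential maximized by the multiplicative updates of~\cite{denisov,rush}. For any $W$ with $N$ rows and columns in total, we give a randomized algorithm that computes a $(1+\varepsilon)$-optimal factorization and a dual certificate in $(N^\omega+N^{5/2})\operatorname{polylog}(N/\varepsilon)$ arithmetic operations, with no dependence on the conditioning of $W$. With classical matrix multiplication this is the cost of polylogarithmically many evaluations of the potential. With fast multiplication it is $\tO(N^{5/2})$. The same holds for the mean squared error, and whenever $(u,v)$ ranges over a polytope.

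The proof has two main parts. A least-squares surrogate bounds the optimum from both sides, so that minimizing it halves the optimality gap. We then minimize the surrogate along the central path of a barrier whose Hessian is diagonal up to logarithmic factors.
\end{abstract}

\section{The Problem and its Brief History}

Given $W\in\R^{m\times n}$, with $N=m+n$, we ask how quickly one can compute
\begin{equation}\label{eq:gamma}
 \gamma_2(W)=\min_{W=BC}\ \max_i\|B_{i,:}\|\cdot\max_j\|C_{:,j}\|
\end{equation}
together with a factorization attaining it. Write $D_u=\diag(u)$, and $\|\cdot\|_*$ for the nuclear norm. Then $2\gamma_2(W)$ is also the maximum, over probability vectors $u$ and $v$, of the potential~\cite{lss}
\begin{equation}\label{eq:J}
 J(u,v)=2\,\bigl\|D_u^{1/2}WD_v^{1/2}\bigr\|_* .
\end{equation}

The matrix mechanism~\cite{mm} answers the queries $W$ privately by applying $C$ to the data, adding Gaussian noise scaled to the largest column of $C$, and applying $B$. The product in~\eqref{eq:gamma} is proportional to the largest standard deviation among the answers~\cite{enu,blt}. The same norm is the norm of $W$ as a Schur multiplier, gives lower bounds in communication complexity~\cite{lss}, and approximates hereditary discrepancy~\cite{mnt}.

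For the mean squared error, $u$ is frozen at $\mathbf 1$. Maximizing~\eqref{eq:J} is then equivalent to maximizing
\begin{equation}\label{eq:JM}
 J_M(v)=2\Tr\bigl((D_v^{1/2}MD_v^{1/2})^{1/2}\bigr)-\sum_i v_i,\qquad M=W^\top W,
\end{equation}
over $v\ge0$, since $\max_{a\ge0}J_M(av)=J(\mathbf 1,v)^2/4$ for a probability vector $v$. Denisov et al.~\cite{denisov} proposed a multiplicative update for~\eqref{eq:JM}, costing one matrix square root per step, and observed that it converges very quickly. Rush~\cite{rush} proved that it converges globally, by a Majorization--Minimization argument, and identified the problem as a Bures--Wasserstein projection. The undamped update discussed there needs $O(\kappa^{3/2}\log(1/\varepsilon))$ steps, where $\kappa$ is the condition number of $M$~\cite{brt,afham}.

The experiments suggest that an optimal mechanism should cost little more than a few matrix square roots. The guarantees fall well short of this, and especially so for~\eqref{eq:gamma}. Let $\omega\in(2,3]$ be the exponent of the matrix multiplication routine in use. The standard semidefinite program for $\gamma_2$ has $mn$ equality constraints, so for square $W$ even the solver of~\cite{hjstz} takes on the order of $N^{2\omega}$ operations. A cutting-plane method~\cite{lsw} applied to~\eqref{eq:J} takes $\tO(N^{\omega+1})$.

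We prove that
\[
 (N^\omega+N^{5/2})\operatorname{polylog}(N/\varepsilon)
\]
operations suffice for every workload (Theorem~\ref{thm:main}). For $\omega=3$ this is within logarithmic factors of the cost of a single multiplicative update. For $\omega\le5/2$ it is $\tO(N^{5/2})$. We count operations in exact real arithmetic, with scalar square roots, exponentials, logarithms and Gaussian samples at unit cost.

\section{Theoretical Analysis}

\subsection{Basic Properties}

We treat both notions of error at once. Given a factorization $W=BC$, let $x_1,\dots,x_m$ be the rows of $B$ and $x_{m+1},\dots,x_N$ the columns of $C$. Put $\sigma_i=1$ for rows and $\sigma_i=-1$ for columns, and write $z=(u,v)\in\R^N$.

\begin{definition}[Cost of a Factorization]\label{def:cost}
Let $\cZ\subseteq\R^N$ be a subspace, given by a basis, and let $z^0$ be a vector with entries at least $1/R$. Suppose that the polytope $\cS=(z^0+\cZ)\cap\R^N_+$ lies in $[0,1]^N$. Define
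\[
 \cost(c)=\max_{z\in\cS}\ip{c}{z}\qquad(c\in\R^N).
\]
The cost of a factorization is $\cost(c)$ for $c_i=\|x_i\|^2$. Its infimum over all factorizations of $W$, of any inner dimension, is $\OPT$.
\end{definition}

If $\cS$ is the product of the two probability simplices, then $\OPT=2\gamma_2(W)$. If $\cS$ is $\{\mathbf 1\}$ times a simplex, we obtain the mean squared error problem. In both cases we may take $R=N$.

\begin{lemma}[Weak Duality]\label{lem:weak}
For every factorization and every $z\ge0$, we have $J(z)\le\sum_iz_i\|x_i\|^2$. In particular, $J\le\OPT$ on $\cS$.
\end{lemma}
\begin{proof}
As in~\cite{rush}, write the nuclear norm as a trace against the polar factor $U$, for which $\|U\|\le1$. Then
$J(z)=2\Tr(U^\top D_u^{1/2}B\,CD_v^{1/2})\le\|D_u^{1/2}B\|_F^2+\|CD_v^{1/2}\|_F^2$.
\end{proof}

\paragraph{Conventions.}
Let $\ell=\ell_0+\log(NR/\varepsilon)$, where $\ell_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $\ell_0$, and $\tO(\cdot)$ hides powers of $\ell$. An error or a failure probability is \emph{negligible} if, for any constant $C$, it can be made smaller than $e^{-C\ell}$ without affecting the $\tO$ cost. We write $A\approx_\beta A'$ for $(1-O(\beta))A'\preceq A\preceq(1+O(\beta))A'$, and use the same notation entrywise for nonnegative vectors. Products and quotients of vectors are entrywise.

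A \emph{product of width $r$} is a matrix product whose three dimensions are at most $N$, one of them being at most $r$. By blocking, it costs $O(N^2\min(r,N)^{\omega-2})$. Let $k_j$ be the largest power of $16$ dividing $j$. At most $T/k$ indices $j\le T$ have $k_j=k$, so
\begin{equation}\label{eq:amort}
 \sum_{j\le T}N^2\min(k_j^2,N)^{\omega-2}=\tO(N^\omega+N^{5/2})\qquad\text{for }T=\tO(\sqrt N).
\end{equation}
Thus we can afford $\tO(\sqrt N)$ moves if the $j$th uses $\tO(1)$ products of width $\tO(k_j^2)$.

We need two tools from numerical linear algebra. The first is the classical ADI expansion~\cite{wachspress}.

\begin{lemma}[Lyapunov Equations]\label{lem:adi}
Let $e^{-O(\ell)}\le\mu\le1$. There are shifts $\tau_1,\dots,\tau_L\in[\mu,2N]$, with $L=O(\ell^2)$, such that the functions
\[
 \pi_l(a)=\prod_{k\le l}\frac{a-\tau_k}{a+\tau_k},\qquad
 \varphi_l(a)=\frac{2\sqrt{\tau_l}\,\pi_{l-1}(a)}{a+\tau_l}
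\]
have the following property. If $\mu I\preceq P\preceq2NI$, then $Z\mapsto\sum_l\varphi_l(P)Z\varphi_l(P)$ equals the inverse of $Y\mapsto\frac12(PY+YP)$ up to negligible relative error.
\end{lemma}
\begin{proof}
The identity $1-\frac{(a-\tau)(b-\tau)}{(a+\tau)(b+\tau)}=\frac{2\tau(a+b)}{(a+\tau)(b+\tau)}$ telescopes to
\[
 \sum_l\varphi_l(a)\varphi_l(b)=\frac2{a+b}\bigl(1-\pi_L(a)\pi_L(b)\bigr).
\]
Use each shift of the form $2^k\mu\le2N$ exactly $\lceil C\ell\rceil$ times. Then $|\pi_L|\le3^{-C\ell}$ on $[\mu,2N]$. Now work in an eigenbasis of $P$.
\end{proof}

The second tool maintains a preconditioner for a matrix that moves slowly in Frobenius norm. It is a sketched variant of the low-rank updates in~\cite{jklps}. We use the following consequence of~\cite[Theorems 9.2 and 10.5]{hmt}. Let $E$ be symmetric of order $n'\ge2r\ge4$, let $\Omega$ be a standard Gaussian $n'\times2r$ matrix, and let $Q$ be the orthogonal projector onto the range of $E^{2a+1}\Omega$. Then
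\begin{equation}\label{eq:hmt}
 \E\,\|(I-Q)E\|^{2a+1}\le\sqrt{3n'}\,\sv_{r+1}(E)^{2a+1},
\end{equation}
where $\sv_k$ denotes the $k$th largest singular value.

\begin{lemma}[Tracking an Inverse]\label{lem:track}
Let $\beta\le\ell^{-3}$ and $T=\tO(\sqrt N)$. Let $A_0,\dots,A_T\succ0$ have order at most $N$ and satisfy
\[
 \|A_{j-1}^{-1/2}(A_j-A_{j-1})A_{j-1}^{-1/2}\|_F=O(\beta).
\]
Suppose that at time $j$ we are given a symmetric $\bar A_j\approx_\beta A_j$, as a product of $O(1)$ explicit matrices. Then, with negligible failure probability, we can maintain $F_j$ with $F_jF_j^\top\approx_{\beta\ell}A_j^{-1}$. This takes $O(N^\omega)$ operations at time $0$ and $\tO(1)$ products of width $O(k_j^2)$ at time $j$. The inputs may depend on earlier outputs.
\end{lemma}
\begin{proof}
Obtain $F_0$ from a Cholesky factorization of $\bar A_0$. At time $j$, put $k=k_j$ and $E=F_{j-1}^\top\bar A_jF_{j-1}-I$, without forming $E$. Apply~\eqref{eq:hmt} and Markov's inequality with $r=2k^2$ and $a=O(\ell^2)$. This gives a projector $Q$ of rank at most $4k^2$ with
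\[
 \|(I-Q)E\|\le(1+1/\ell)\sv_{2k^2+1}(E).
\]
If $4k^2$ exceeds the order of $E$, take $Q=I$. Set $F_j=F_{j-1}(I-\frac12QE)$. Then
\[
 F_j^\top\bar A_jF_j-I=\tfrac12\bigl((I-Q)E+E(I-Q)\bigr)+O(\|E\|^2).
\]

Let $e_j=\|F_j^\top A_jF_j-I\|$, and assume inductively that $e_i\le C\beta\ell$ for $i<j$. The difference $F_{j-1}^\top A_jF_{j-1}-F_{j-k}^\top A_{j-k}F_{j-k}$ equals
\[
 \sum_{j-k<i\le j}F_{i-1}^\top(A_i-A_{i-1})F_{i-1}
 +\sum_{j-k<i<j}\bigl(F_i^\top A_iF_i-F_{i-1}^\top A_iF_{i-1}\bigr).
\]
The first sum has Frobenius norm $O(k\beta)$, so its $(k^2+1)$st singular value is $O(\beta)$. The second has rank at most
\[
 \sum_{j-k<i<j}8k_i^2\le8k^2(1/16+1/16^2+\cdots)\le k^2 .
\]
Hence $\sv_{2k^2+1}(E)\le e_{j-k}+O(\beta)$. Also $\|E\|^2=O(C^2\beta^2\ell^2)\le\beta$ for large $\ell_0$. It follows that
\[
 e_j\le(1+1/\ell)\,e_{j-k}+O(\beta),
\]
with a constant independent of $C$. The map $j\mapsto j-k_j$ reaches $0$ in $O(\ell)$ steps, which closes the induction.
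\end{proof}

\subsection{The Scalar Case ($m=n=1$)}

Suppose $W=bc$ and the cost is $K=b^2+c^2$, so that $\OPT=2|W|$. We may rescale $b$ and $c$ by reciprocal factors. Replacing these factors by $1-y$ and $1+y$ gives a least-squares problem:
\[
 \min_y\ (1-y)^2b^2+(1+y)^2c^2=\frac{4b^2c^2}{b^2+c^2}=\frac{\OPT^2}{K}.
\]
This is at most $\OPT$, while its average with $K$ is at least $\OPT$. That average is Heron's update for a square root, and it at least halves the gap $K-\OPT$.

Both bounds can be traced to inequalities that do not involve $b$ or $c$. For all real $y$,
\begin{equation}\label{eq:s1}
 (1-y+\tfrac12y^2)(1+y+\tfrac12y^2)=1+\tfrac14y^4\ge1,
\end{equation}
and for $a>0$ and $y=(1-a)/(1+a)$,
\begin{equation}\label{eq:s2}
 |y|\le1,\qquad(1-y)^2\le a,\qquad(1+y)^2\le1/a .
\end{equation}
Each involves a single variable, so each also holds for symmetric matrices.

\subsection{The Matrix Case}

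\begin{theorem}\label{thm:main}
Let $W\ne0$, let $\cS$ be as in Definition~\ref{def:cost}, and let $0<\varepsilon<1$. There is a randomized algorithm that uses
\[
 (N^\omega+N^{5/2})\log^{O(1)}(NR/\varepsilon)
\]
operations and, with probability at least $1-\varepsilon/N$, returns a factorization $W=BC$ of cost at most $(1+\varepsilon)\OPT$ and a point $z\in\cS$ with $J(z)\ge(1-\varepsilon)\OPT$.
\end{theorem}

The proof takes five steps. Step 1 reduces the theorem to $O(\ell)$ rounds of least squares. Steps 2--4 carry out a round in $\tO(\sqrt N)$ short moves. Step 5 fits these moves into the budget~\eqref{eq:amort}.

\subsubsection{Step 1: A Surrogate on Both Sides}

Fix a factorization of inner dimension $n$, and let $c_i=\|x_i\|^2$. For a symmetric $n\times n$ matrix $Y$, define
\[
 f_i(Y)=\|x_i-\sigma_iYx_i\|^2 .
\]

\begin{lemma}[Majorization and Minorization]\label{lem:mm}\leavevmode
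\begin{enumerate}
\item[(a)] Given $Y$, we can compute in $O(N^\omega)$ operations a factorization of $W$, of inner dimension $n$, with $\|x_i'\|^2\le\frac12(c_i+f_i(Y))$ for all $i$.
\item[(b)] For every $z\ge0$ there is a symmetric $Y$ with $\|Y\|\le1$ and $\sum_iz_if_i(Y)\le J(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\frac12(c_i+f_i(Y))=x_i^\top(I-\sigma_iY+\frac12Y^2)x_i$. Take a Cholesky factorization $T^\top T=I-Y+\frac12Y^2\succ0$. Put $x_i'=Tx_i$ for rows and $x_i'=T^{-\top}x_i$ for columns. This preserves the product $BC$. The claim is an equality for rows, and follows from~\eqref{eq:s1} for columns.

(b) Let $P_+=B^\top D_uB$ and $P_-=CD_vC^\top$. For $S\succ0$ and $Y=(I-S)(I+S)^{-1}$, the inequalities~\eqref{eq:s2} give $\|Y\|\le1$ and
\[
 \sum_iz_if_i(Y)\le\Tr(SP_+)+\Tr(S^{-1}P_-).
\]
If $P_\pm\succ0$, let $S=P_+^{-1/2}(P_+^{1/2}P_-P_+^{1/2})^{1/2}P_+^{-1/2}$ be the optimal transport map~\cite{bjl}, which satisfies $SP_+S=P_-$. Both traces then equal $\Tr((P_+^{1/2}P_-P_+^{1/2})^{1/2})$. This is $J(z)/2$, because the nonzero eigenvalues of $P_+P_-$ are the squared nonzero singular values of $D_u^{1/2}WD_v^{1/2}$. In general, apply this to $P_\pm+\tau I$, which only increases the two traces. Then let $\tau\to0$, using compactness of $\{\|Y\|\le1\}$.
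\end{proof}

By the minimax theorem and Lemma~\ref{lem:weak}, part (b) gives $\min_Y\cost(f(Y))\le\OPT$. So exact minimization of the surrogate halves the gap, as in the scalar case. We will implement the following weaker version.

\begin{prop}[One Round]\label{prop:round}
Let $e^{-O(\ell)}\le g\le1$. Suppose we have a factorization with all $\|x_i\|\le1$ and with cost at most $\OPT+g$. In $\tO(N^\omega+N^{5/2})$ operations, with negligible failure probability, we can find a factorization of cost at most $\OPT+\frac78g$ and a point $z\in\cS$ with $J(z)\ge\OPT-5g$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:round}]
Scale $W$ so that $\max|W_{ij}|=\nu$, where $\nu=1/(2N^2R)$. The factorization $B=W/\sqrt\nu$, $C=\sqrt\nu I$ has cost at most $1/(2R)$. Also $\OPT\ge J(z^0)\ge2\nu/R=(NR)^{-2}$.

Start with $g=1/(2R)$, and multiply $g$ by $7/8$ after each round. Every cost is at most $1/R$, so testing against $z^0$ gives $\|x_i\|\le1$ throughout. Stop after the first round with $g\le\varepsilon/(5N^2R^2)$. There are $O(\ell)$ rounds.
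\end{proof}

For the rest of the proof, the vectors $x_i$ and the number $g$ are fixed.

\subsubsection{Step 2: A Barrier with a Nearly Diagonal Hessian}

Set
\[
 \mu=\frac g{4N},\qquad\alpha=\ell^{-2},\qquad\theta=1-\alpha,\qquad
 \zeta=\ell^{-3},\qquad\Lambda=\ell^5,\qquad\delta=\ell^{-8},\qquad\eta=\ell^{-10}.
\]
Give the symmetric $n\times n$ matrices the trace inner product. For $z\in\R^N$ and $\lambda=(\lambda_1,\dots,\lambda_N)$ with $\lambda_i\in\R^n$, let
\[
 \cA z=\sum_i\sigma_iz_ix_ix_i^\top,\qquad
 \cB\lambda=\frac12\sum_i(\lambda_ix_i^\top+x_i\lambda_i^\top),\qquad
 \cL_iY=\frac12(x_ix_i^\top Y+Yx_ix_i^\top).
\]
Write $y_i=Yx_i$. Then $\ip{\cB\lambda}{Y}=\sum_i\ip{\lambda_i}{y_i}$ and $\ip{Y}{\cL_iY}=\|y_i\|^2$, and
\begin{equation}\label{eq:f}
 f_i(Y)=c_i-2(\cA^*Y)_i+\|y_i\|^2 .
\end{equation}
For $z>0$ put
\[
 p_i=z_i^\theta,\qquad\cL=\mu I+\sum_ip_i\cL_i,\qquad K=\mu I+\cA^*\cL^{-1}\cA .
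\]
Here $K$ is an $N\times N$ matrix, and $\cL$ is the Lyapunov operator of $P=\mu I+\sum_ip_ix_ix_i^\top$. For a parameter $t>0$, our barrier is the following function of $q=(z,\lambda)$:
\begin{equation}\label{eq:barrier}
 \Psi(q)=\frac t2\sum_i\frac{\|\lambda_i\|^2}{p_i}-\sum_i\log z_i+\log\det K .
\end{equation}

With $\theta=1$, the first term would be dual to the quadratic terms in~\eqref{eq:f}. The last term is needed because changing one $z_i$ can change $K$ in many directions at once. It slows down exactly such coordinates. Taking $\theta$ slightly below $1$ barely changes the problem, but it makes the Hessian comparable to a diagonal matrix.

To describe that matrix, define
\[
 \Pi=\cL^{-1/2}\cA K^{-1}\cA^*\cL^{-1/2},\qquad
 \cE_i=p_i\cL^{-1/2}\cL_i\cL^{-1/2},\qquad\Gamma_i=\Tr(\Pi\cE_i).
\]
We have $0\preceq\Pi\preceq I$, $\Tr\Pi\le N$, $\cE_i\succeq0$ and $\sum_i\cE_i\preceq I$. Hence $\Gamma_i\ge0$ and $\sum_i\Gamma_i\le N$. Put
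\begin{equation}\label{eq:w}
 d_i=\frac{t\|\lambda_i\|^2}{p_i},\qquad w_i=1+\theta\Gamma_i+\frac\theta2d_i,\qquad
 \cH_i=\diag\Bigl(\frac{9w_i}{z_i^2},\ \frac t{p_i}I_n\Bigr).
\end{equation}
Let $\cH$ be block diagonal, with block $\cH_i$ acting on $(z_i,\lambda_i)$, and let $\|\dot q\|_{\cH}^2=\ip{\dot q}{\cH\dot q}$. For a list $a=(a_i)$ of numbers or vectors, write $\|a\|_w^2=\sum_iw_i\|a_i\|^2$ and $\|a\|_\infty=\max_i\|a_i\|$. Since $w\ge1$, we have $\|a\|_\infty\le\|a\|_w$.

\begin{lemma}[Nearly Diagonal Hessian]\label{lem:hess}
We have $\partial\Psi/\partial z_i=-w_i/z_i$ and
\begin{equation}\label{eq:sandwich}
 \frac\alpha{13}\cH\preceq\nabla^2\Psi\preceq\frac32\cH .
\end{equation}
The derivatives of $z$, $w$ and $K$ in any direction $\dot q$ satisfy
\begin{equation}\label{eq:speed}
 \|\dot z/z\|_w\le\|\dot q\|_{\cH},\qquad
 \|\dot w/w\|_w\le5\|\dot q\|_{\cH},\qquad
 \|K^{-1/2}\dot KK^{-1/2}\|_F\le\|\dot q\|_{\cH}.
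\end{equation}
\end{lemma}
\begin{proof}
Let $h=\dot z/z$ and $\cE=\sum_ih_i\cE_i$. Along a line, $\dot p_i=\theta h_ip_i$ and $\ddot p_i=-\alpha\theta h_i^2p_i$. The first derivative of $\log\det K$ is therefore $-\theta\Tr(\Pi\cE)=-\theta\sum_i\Gamma_ih_i$. This gives the formula for $\partial\Psi/\partial z_i$. The second derivative is
\[
 \alpha\theta\sum_i\Gamma_ih_i^2+\theta^2\bigl(2\Tr(\Pi\cE^2)-\Tr(\Pi\cE\Pi\cE)\bigr).
\]
Stacking the operators $\cE_i^{1/2}$ gives a contraction $V$ with $\cE=V^*(D_h\otimes I)V$. Thus $\cE^2\preceq\sum_ih_i^2\cE_i$, and
\begin{equation}\label{eq:kadison}
 0\le\Tr(\Pi\cE\Pi\cE)\le\Tr(\Pi\cE^2)\le\sum_i\Gamma_ih_i^2 .
\end{equation}
The second derivative of $t\|\lambda_i\|^2/(2p_i)$ is $\frac t{p_i}\|\dot\lambda_i-\theta h_i\lambda_i\|^2+\frac{\alpha\theta}2d_ih_i^2$, and that of $-\log z_i$ is $h_i^2$. Set
\[
 a^2=\|h\|_w^2,\qquad b^2=\sum_i\frac t{p_i}\|\dot\lambda_i\|^2,\qquad
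 e^2=\sum_i\frac t{p_i}\|\dot\lambda_i-\theta h_i\lambda_i\|^2 .
\]
Then $\|\dot q\|_{\cH}^2=9a^2+b^2$, and adding the three contributions gives
\[
 e^2+\alpha a^2\le\ip{\dot q}{\nabla^2\Psi\,\dot q}\le e^2+2a^2 .
\]
Since $\theta^2\sum_id_ih_i^2\le2a^2$, we have $e^2\le\frac32b^2+6a^2$ and $b^2\le2e^2+4a^2$. These yield~\eqref{eq:sandwich}.

We turn to~\eqref{eq:speed}. The first bound holds because $a\le\frac13\|\dot q\|_{\cH}$. Differentiating $w_i=-z_i\,\partial\Psi/\partial z_i$ gives
$\dot w_i/w_i=h_i-(z_i/w_i)(\nabla^2\Psi\,\dot q)_{z_i}$. Hence
\[
 \|\dot w/w\|_w\le a+3\|\cH^{-1/2}\nabla^2\Psi\,\dot q\|\le(\tfrac13+\tfrac92)\|\dot q\|_{\cH}.
\]
Finally, $\|K^{-1/2}\dot KK^{-1/2}\|_F^2=\theta^2\Tr(\Pi\cE\Pi\cE)\le a^2$ by~\eqref{eq:kadison}.
\end{proof}

Consider a step with $\|\Delta q\|_{\cH}=O(\eta)$. As long as $\cH$ stays within a factor $2$ of its initial value, \eqref{eq:speed} shows that every $\log z_i$ and $\log w_i$ moves at speed $O(\eta)$ along the segment. By continuity, $z$, $w$ and $\cH$ change only by factors $1+O(\eta)$ on the whole segment. Integrating~\eqref{eq:speed} gives
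\begin{equation}\label{eq:stable}
 \|\Delta\log z\|_w+\|\Delta\log w\|_w+\|K^{-1/2}(\Delta K)K^{-1/2}\|_F=O(\eta).
\end{equation}

\subsubsection{Step 3: Centered States Make Progress}

A \emph{state} consists of a positive $z\in\cS$, vectors $\lambda_i$, a symmetric matrix $Y$ and a vector $\gamma\in\cZ^\perp$, subject to
\begin{equation}\label{eq:state}
 \mu Y+\cB\lambda=\cA z .
\end{equation}
Its \emph{slack} is $s=\frac12(\gamma-\hat c)+\cA^*Y$. Here $\hat c=c$, except in an initial phase where $\hat c$ is an artificial vector. We regard $(s,-y)$ as the vector with blocks $(s_i,-y_i)$. The central path is the solution of $\nabla\Psi+t(s,-y)=0$, and we measure the residual by
\begin{equation}\label{eq:r}
 r_i=(w_i\cH_i)^{-1/2}\bigl(\nabla_i\Psi+t(s_i,-y_i)\bigr)
 =\left(\frac13\Bigl(\frac{tz_is_i}{w_i}-1\Bigr),\ \sqrt{\frac t{p_iw_i}}\,(\lambda_i-p_iy_i)\right).
\end{equation}
A state is \emph{centered} if $\|r\|_\infty\le\zeta$.

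\begin{lemma}[Centered States]\label{lem:center}
Let $t\le20N/g$ and $\|\hat c\|_\infty\le e^{O(\ell)}$. Suppose that either $t\le\mu/N^2$ or $\hat c=c$. Then every centered state satisfies
\[
 \sum_iw_i=O(N),\qquad\min_iz_i\ge e^{-O(\ell)},\qquad t\|Y\|_F^2\le e^{O(\ell)}.
\]
If $\hat c=c$ and $t=20N/g$, then $J(z)\ge\OPT-5g$, and Lemma~\ref{lem:mm}(a) applied to $Y/2$ gives a factorization of cost at most $\OPT+\frac78g$.
\end{lemma}
\begin{proof}
Let $D=\sum_id_i$. By~\eqref{eq:w}, we have $d_i\le3w_i$ and $\sum_iw_i\le2N+D/2$. Centeredness gives
\begin{equation}\label{eq:c1}
 tz_is_i=w_i+O(\zeta w_i),\qquad
 t\ip{\lambda_i}{y_i}=d_i+O(\zeta w_i),\qquad
 tp_i\|y_i\|^2=d_i+O(\zeta w_i).
\end{equation}
Taking the inner product of~\eqref{eq:state} with $tY$, we obtain
\begin{equation}\label{eq:c2}
 t\ip z{\cA^*Y}=t\mu\|Y\|_F^2+D+O(\zeta(N+D)).
\end{equation}

\emph{Crude bounds.} The left side of~\eqref{eq:c2} is at most $tN\|Y\|_F\le\frac12t\mu\|Y\|_F^2+tN^2/(2\mu)$. So
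\[
 t\mu\|Y\|_F^2+D\le tN^2/\mu+N .
\]
This bounds $t\|Y\|_F^2$ and $D$ by $e^{O(\ell)}$, and it gives $D\le2N$ when $t\le\mu/N^2$. Since $\gamma\perp z^0-z$,
\[
 t\ip s{z^0}=t\ip sz+t\ip{\cA^*Y-\hat c/2}{z^0-z}\le e^{O(\ell)}.
\]
As $s>0$ and $z^0\ge1/R$, each $ts_i$ is at most $e^{O(\ell)}$. Hence $z_i\ge1/(2ts_i)\ge e^{-O(\ell)}$. By the choice of $\alpha$, it follows that
\begin{equation}\label{eq:pz}
 z_i\le p_i\le(1+O(1/\ell))\,z_i .
\end{equation}

\emph{The new factorization.} From now on let $\hat c=c$. By~\eqref{eq:c1} and~\eqref{eq:pz}, we have $\|y_i\|^2\le4s_i$. So~\eqref{eq:f} gives
\[
 f_i(Y/2)\le c_i-(\cA^*Y)_i+s_i=\tfrac12(c_i+\gamma_i).
\]
The function $\ip\gamma\cdot$ is constant on $\cS$. Therefore the squared norms $c'$ of the new factorization satisfy
\begin{equation}\label{eq:newcost}
 \OPT\le\cost(c')\le\tfrac34\cost(c)+\tfrac14\ip\gamma z .
\end{equation}
Since $\OPT\ge\cost(c)-g$, this implies
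\begin{equation}\label{eq:gammalow}
 \ip\gamma z\ge\cost(c)-4g\ge\ip cz-4g .
\end{equation}
Now sum the first equation of~\eqref{eq:c1} over $i$, and substitute~\eqref{eq:c2}:
\begin{equation}\label{eq:c3}
 t\ip{\gamma-c}z+D+2t\mu\|Y\|_F^2\le4N+O(\zeta(N+D)).
\end{equation}
With~\eqref{eq:gammalow} and $tg\le20N$, this gives $D=O(N)$, and so $\sum_iw_i=O(N)$.

\emph{The certificate.} Let $Y'$ be the matrix given by Lemma~\ref{lem:mm}(b), so that $\|Y'\|_F^2\le N$. Using~\eqref{eq:f} and~\eqref{eq:state}, and then completing squares,
\begin{align*}
 J(z)&\ge\ip cz-2\mu\ip Y{Y'}-2\sum_i\ip{\lambda_i}{Y'x_i}+\sum_iz_i\|Y'x_i\|^2\\
 &\ge\ip cz-\mu\|Y\|_F^2-\mu N-\sum_i\|\lambda_i\|^2/z_i .
\end{align*}
By~\eqref{eq:pz}, the last sum is at most $(1+O(1/\ell))D/t$. So~\eqref{eq:c3} and $D=O(N)$ give
\[
 J(z)\ge\ip\gamma z-5N/t-\mu N=\ip\gamma z-g/2\qquad\text{when }t=20N/g .
\]
With~\eqref{eq:gammalow}, this shows $J(z)\ge\OPT-5g$. With Lemma~\ref{lem:weak}, it shows $\ip\gamma z\le\OPT+g/2$. Then~\eqref{eq:newcost} gives $\cost(c')\le\OPT+\frac34g+\frac18g$.
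\end{proof}

\subsubsection{Step 4: Following the Path}

The matrix $Y$ may change by a full-rank matrix at every move, so we cannot afford to store it. Instead we keep a lazily updated vector $\bar p\approx_\delta p$, and we store $z$, $\gamma$ and
\[
 \rho_i=\lambda_i-\bar p_iy_i .
\]
Let $\bar\cL$ and $\bar P$ be defined as $\cL$ and $P$, with $\bar p$ in place of $p$. Then~\eqref{eq:state} becomes
\begin{equation}\label{eq:implicit}
 Y=\bar\cL^{-1}(\cA z-\cB\rho).
\end{equation}
We take this as the definition of $Y$. In this way \eqref{eq:state} always holds exactly.

Suppose also that before each move we know $\bar w\approx_\delta w$ with $\bar w\ge1$, and that we know $s$ up to negligible error. Step 5 will supply these. Define $\bar\cH$ using $\bar w$ and $\bar p$, and let
\[
 \bar r_i=\left(\frac13\Bigl(\frac{tz_is_i}{\bar w_i}-1\Bigr),\ \sqrt{\frac t{\bar p_i\bar w_i}}\,\rho_i\right).
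\]
We have $\lambda_i-p_iy_i=\rho_i+(\bar p_i-p_i)y_i$. So~\eqref{eq:c1} gives $\|\bar r-r\|_\infty=O(\delta)$ at a centered state.

As in~\cite{cls,lsz}, we control the residual through the potential $\Xi(r)=\sum_i\cosh(\Lambda\|r_i\|)$. Its gradient is $\Lambda\psi(r)$, where $\psi(r)_i=\sinh(\Lambda\|r_i\|)\,r_i/\|r_i\|$. Let $\|a\|_\circ^2=\sum_i\|a_i\|^2/\bar w_i$ define the norm dual to $\|\cdot\|_{\bar w}$. We aim to change $r$ by
\[
 b_i=-\eta\,\frac{\psi(\bar r)_i}{\bar w_i\,\|\psi(\bar r)\|_\circ},
\]
taking $b=0$ if $\bar r=0$. Then $\|b\|_{\bar w}\le\eta$, and $b_i=-a_i\bar r_i$ for some scalars $a_i\ge0$. Let $b^z\in\R^N$ collect the first coordinates of the $b_i$.

\paragraph{A Move.}
\begin{enumerate}
\item Set $\Delta\rho_i=-a_i\rho_i$. Find $\Delta z\in\cZ$ and $\Delta\gamma\in\cZ^\perp$ that solve, up to negligible error,
\begin{equation}\label{eq:newton}
 \bar H\Delta z+\frac t2\Delta\gamma=\frac{3\bar wb^z}z+t\cA^*\bar\cL^{-1}\cB\Delta\rho,\qquad
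 \bar H=\diag\Bigl(\frac{9\bar w}{z^2}\Bigr)+t\cA^*\bar\cL^{-1}\cA .
\end{equation}
Add these increments to $\rho$, $z$ and $\gamma$.
\item Multiply $t$ by any desired factor within $1\pm\delta\eta/\sqrt N$.
\item \emph{Refresh} a set of indices $i$, to be chosen in Step 5. This means adding $(\bar p_i-p_i)y_i$ to $\rho_i$, with $y_i$ computed up to negligible error, and then setting $\bar p_i=p_i$.
\end{enumerate}
An exact refresh would leave the state unchanged. We will always have $t\ge e^{-O(\ell)}$. By Lemma~\ref{lem:center}, errors in (1) and (3) are then amplified by at most $e^{O(\ell)}$, so their effect on $r$ and $w$ is negligible.

\begin{lemma}[One Move]\label{lem:move}
Under the hypotheses of Lemma~\ref{lem:center}, a move from a centered state produces a residual $r'$ with $\Xi(r')\le\max(\Xi(r),C_1N)$, where $C_1$ is an absolute constant. The move also satisfies~\eqref{eq:stable}.
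\end{lemma}
\begin{proof}
We suppress negligible errors. Let $\bar\Theta$ be block diagonal with blocks $(\bar w_i\bar\cH_i)^{1/2}$. By~\eqref{eq:implicit}, the equation~\eqref{eq:newton} and the choice of $\Delta\rho$ are the two block rows of
\[
 \bar\cH\Delta q+t(\Delta s,-\Delta y)=\bar\Theta b .
\]
By~\eqref{eq:state} and $\Delta z\perp\Delta\gamma$,
\[
 \ip{\Delta q}{(\Delta s,-\Delta y)}=\ip{\cA\Delta z-\cB\Delta\lambda}{\Delta Y}=\mu\|\Delta Y\|_F^2\ge0 .
\]
Hence $\|\Delta q\|_{\bar\cH}\le\|b\|_{\bar w}\le\eta$. In particular $z$ stays positive, and~\eqref{eq:stable} holds.

Let $\mathcal N$ be the average of $\nabla^2\Psi$ along the step. The vector $\nabla\Psi+t(s,-y)$ changes by
\[
 \bar\Theta b+(\mathcal N-\bar\cH)\Delta q=\bar\Theta(b+e_0),
\]
which defines $e_0$. By~\eqref{eq:sandwich}, we have $\frac\alpha{14}\bar\cH\preceq\mathcal N\preceq\frac85\bar\cH$. Therefore
\[
 \|e_0\|_{\bar w}=\|\bar\cH^{-1/2}(\mathcal N-\bar\cH)\Delta q\|\le(1-\alpha/14)\eta .
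\]
Three further errors enter $r'$, which we bound in $\|\cdot\|_{\bar w}$:
\begin{itemize}
\item The normalization in~\eqref{eq:r} differs from $\bar\Theta^{-1}$ by diagonal factors $1+O(\delta)$. This costs $O(\delta\eta)$.
\item That normalization changes in block $i$ by a relative amount $O(|\Delta\log z_i|+|\Delta\log w_i|)$. By~\eqref{eq:stable}, this costs $O(\zeta\eta)$.
\item Changing $t$ moves each $r_i$ and each $\log w_i$ by $O(\delta\eta/\sqrt N)$. Since $\sum_iw_i=O(N)$, this costs $O(\delta\eta)$, and it preserves~\eqref{eq:stable}.
\end{itemize}
All three are much smaller than $\alpha\eta$. Thus
\[
 r'=r+b+e,\qquad\|e\|_{\bar w}\le(1-\alpha/20)\eta .
\]

Let $S=\|\psi(r)\|_\circ$. The vector $(\cosh(\Lambda\|r_i\|))_i$ has $\|\cdot\|_\circ$-norm at most $S+\sqrt N$. The Hessian of $a\mapsto\cosh(\Lambda\|a\|)$ has norm at most $\Lambda^2\cosh(\Lambda\|a\|)$. These two facts give $\|\psi(\bar r)-\psi(r)\|_\circ=O(\Lambda\delta)(S+\sqrt N)$. They also bound the second-order term of $\Xi(r')-\Xi(r)$ by $O(\Lambda^2\eta^2)(S+\sqrt N)$. Since $\ip{\psi(\bar r)}b=-\eta\|\psi(\bar r)\|_\circ$ and $\Lambda\delta=\alpha/\ell$,
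\begin{align*}
 \Xi(r')-\Xi(r)&\le\Lambda\eta\Bigl(-S+(1-\tfrac\alpha{20})S+O(\Lambda\delta)(S+\sqrt N)\Bigr)\\
 &\le-\frac{\alpha\Lambda\eta}{40}\,(S-\sqrt N).
\end{align*}
If $S\ge\sqrt N$, the potential does not increase. Otherwise it increases by at most $\sqrt N$, from the value $\Xi(r)\le N+S(\sum_i\bar w_i)^{1/2}=O(N)$.
\end{proof}

\paragraph{The Whole Path.}
Start at $t=\mu/N^2$, with $z=z^0$, $\bar p=p$, $\rho=0$ and $\gamma=0$. The weights $w$ do not depend on $\hat c$, so we may choose $\hat c=2\cA^*Y-2\bar w/(tz)$, up to negligible error. Then $\|\hat c\|_\infty\le e^{O(\ell)}$ and $\|r\|_\infty=O(\delta)$, so $\Xi\le2N$.

Decrease $t$ by moves until $t(\|\hat c\|_\infty+1)\le\delta$. Replace $\hat c$ by $c$. This changes each $r_i$ by at most $\delta$, and so at most doubles $\Xi$. Then increase $t$ by moves to $20N/g$.

By induction and Lemma~\ref{lem:move}, $\Xi=O(N)$ throughout. Hence $\|r\|_\infty=O(\ell/\Lambda)\le\zeta$, and every state is centered. There are $O(\ell\sqrt N/(\delta\eta))=\tO(\sqrt N)$ moves. By Lemma~\ref{lem:center}, the last state gives the output required by Proposition~\ref{prop:round}.

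\subsubsection{Step 5: The Cost of a Move}

It remains to carry out move $j$ with $\tO(1)$ products of width $\tO(k_j^2)$. Let $X$ and $\rho$ be the matrices with columns $x_i$ and $\rho_i$.

\paragraph{Refreshing $\bar p$.}
We use the schedule of~\cite{lv}, in base $16$. At move $j$, for each power $k$ of $16$ dividing $j$, refresh every $i$ such that $\log p_i$ has changed by at least $\eta$ since move $j-k$. By~\eqref{eq:stable}, there are $O(k_j^2)$ such indices. The time since the last refresh of $i$ splits into $O(\ell)$ intervals of this form, and $\log p_i$ changes by less than $\eta$ across each of them. So $\bar p\approx_{\eta\ell}p$.

\paragraph{The Explicit Matrices.}
Both $P$ and $\bar P$ lie between $\mu I$ and $2NI$, so Lemma~\ref{lem:adi} applies. For each $l$, we store $(\bar P+\tau_lI)^{-1}$, $\pi_l(\bar P)$, $\varphi_l(\bar P)$, $X^\top\varphi_l(\bar P)$, and
\[
 G_l=X^\top\varphi_l(\bar P)X,\qquad G_l'=X^\top\varphi_l(\bar P)\rho .
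\]
Computing them initially costs $\tO(N^\omega)$. Part (1) of a move only rescales the columns of $\rho$ and $G_l'$. A refresh changes $\bar P$ and $\rho$ by matrices of rank $O(k_j^2)$. The Woodbury identity and the product rule then give the change in each stored matrix in factored form, with rank $\tO(k_j^2)$.

Let $\odot$ denote the Hadamard product. Up to negligible error,
\[
 \cA^*\bar\cL^{-1}\cA=D_\sigma\Bigl(\sum_lG_l\odot G_l\Bigr)D_\sigma,\qquad
 \cA^*\bar\cL^{-1}\cB(\rho D_a)=D_\sigma\Bigl(\sum_lG_l\odot G_l'\Bigr)a .
\]
In $\tO(N^2)$ operations, these formulas give $s$, the matrix $\bar H$, the right side of~\eqref{eq:newton}, and $\bar K=\mu I+\cA^*\bar\cL^{-1}\cA$. Also, up to negligible error,
\begin{equation}\label{eq:applyY}
 Y=\sum_l\varphi_l(\bar P)\Bigl(XD_{\sigma z}X^\top-\tfrac12\rho X^\top-\tfrac12X\rho^\top\Bigr)\varphi_l(\bar P).
\end{equation}
So we can apply $Y$ to any $k$ vectors with $\tO(1)$ products of width $k$. This gives the vectors $y_i$ needed for a refresh.

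\paragraph{Estimating the Weights.}
By~\eqref{eq:stable} and $\bar K\approx_{\eta\ell}K$, Lemma~\ref{lem:track} applies to $K$ with $\beta=\eta\ell$. As $\eta\ell^2=\delta$, it maintains a matrix $F$ with $FF^\top\approx_\delta K^{-1}$. Now
\[
 \Gamma_i=p_i\Tr\bigl(K^{-1}\cA^*\cL^{-1}\cL_i\cL^{-1}\cA\bigr)
\]
is the trace of $K^{-1}$ against a positive semidefinite matrix. Hence, for independent standard Gaussian vectors $\xi\in\R^n$ and $\xi'\in\R^N$,
\[
 \Gamma_i\approx_\delta p_i\,\E\bigl(x_i^\top\,\cL^{-1}(\cA F\xi')\,\xi\bigr)^2,\qquad
 d_i=\frac t{p_i}\,\E\bigl(\bar p_ix_i^\top Y\xi+\rho_i^\top\xi\bigr)^2 .
\]
The fourth moment of a linear or bilinear Gaussian form is at most $9$ times the square of its second moment. So a median of means over $O(\ell/\delta^2)$ fresh samples gives $\bar w\approx_\delta w$, with $\bar w\ge1$ and negligible failure probability.

One sample, for all $i$ together, costs $\tO(N^2)$. For $d_i$ we use~\eqref{eq:applyY}. For $\Gamma_i$ we use Lemma~\ref{lem:adi} with the current matrix $P$, applying $\cA F\xi'$ in its factored form $XD_{\sigma(F\xi')}X^\top$. This requires $\tO(1)$ solves with matrices $P+\tau_lI$. Each takes $O(\ell)$ Richardson iterations, preconditioned by the stored $(\bar P+\tau_lI)^{-1}$. Negligible additive errors are harmless because $w\ge1$.

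\paragraph{Solving the Linear System.}
Let $H=\diag(9w/z^2)+t\cA^*\cL^{-1}\cA$, so that $\bar H\approx_\delta H$. Clearly $H\succeq\diag(9w/z^2)$. Also $H\succeq tK$, since $t\mu\le5$ and $9w_i/z_i^2\ge9$. By~\eqref{eq:stable}, one move therefore gives
\[
 \|H^{-1/2}(\Delta H)H^{-1/2}\|_F=O(\eta),
\]
of which the change in $t$ contributes $O(\delta\eta)$. The same bound holds for the restrictions of these quadratic forms to $\cZ$, written in a fixed orthonormal basis.

Lemma~\ref{lem:track}, with $\beta=\delta$, now maintains a preconditioner for $\bar H$ on $\cZ$ that is accurate within a factor $2$. We find $\Delta z$ in~\eqref{eq:newton} by $O(\ell)$ Richardson iterations. We then take $\frac t2\Delta\gamma$ to be the projection of the remainder onto $\cZ^\perp$.

\medskip
By~\eqref{eq:amort}, the moves cost $\tO(N^\omega+N^{5/2})$ in total. Each randomized subroutine uses fresh samples, so a union bound shows that the total failure probability is negligible. At the end we form $Y$ from~\eqref{eq:applyY} in $\tO(N^\omega)$ operations, and apply Lemma~\ref{lem:mm}(a) to $Y/2$. The result is an exact factorization of $W$. The negligible error in its cost is absorbed by the term $5N/t$ in the proof of Lemma~\ref{lem:center}, where $(4+O(1/\ell))N/t$ would suffice. This proves Proposition~\ref{prop:round}, and with it Theorem~\ref{thm:main}. \qed

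\subsection{How much faster could one go? A connection to triangle counting.}

A substantially better bound than $N^\omega$ in Theorem~\ref{thm:main} would give a faster way to count triangles in dense graphs. The reduction follows those for spectral sums in~\cite{mnsuw}.

\begin{prop}
Let $A$ be the adjacency matrix of a graph on $n$ vertices, with $n$ sufficiently large. Let $M=I+\tau A$ with $\tau=n^{-6}$. An estimate of $\max J_M$ with relative error $n^{-20}$ determines the number of triangles in $O(n^2)$ further operations.
\end{prop}
\begin{proof}
Expanding the square root,
\[
 J_M(\mathbf 1)=2\Tr M^{1/2}-n=n-\frac{\tau^2}4\Tr A^2+\frac{\tau^3}8\Tr A^3+O(\tau^4n^5).
\]
Let $E$ be the diagonal matrix such that $S=M^{1/2}+E$ has unit diagonal. Then $\|E\|=O(\tau^2n^2)$. Apply Lemma~\ref{lem:weak} with $B=M^{1/2}S^{-1/2}$, $C=S^{1/2}$ and $u=\mathbf 1$. For every $v\ge0$, it gives
\[
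 J_M(v)\le\Tr\bigl((S-E)^2S^{-1}\bigr)=n-2\Tr E+\Tr(E^2S^{-1})=J_M(\mathbf 1)+O(\tau^4n^5).
\]
So the estimate determines the integer $\Tr A^3$ up to an error $O(1/n)$.
\end{proof}

\paragraph{Does the theorem follow from known interior-point methods?}
As far as we know, it does not. The running times of general semidefinite solvers, including the recent ones~\cite{songzhang,fastersdp}, grow with the number of constraints, which for $\gamma_2$ is quadratic in $N$. One could work instead in the $N$ variables of~\eqref{eq:J}. But evaluating the gradient of $J$ afresh at each of $\sqrt N$ short steps already costs $N^{\omega+1/2}$, which exceeds our bound for every $\omega>2$.

We do rely on techniques from that literature. The term $\log\det K$ is modeled on Vaidya's volumetric barrier~\cite{vaidya}. An exponent slightly below $1$ is used to stabilize leverage scores by Lee and Sidford~\cite{ls} and by van den Brand, Lee, Sidford and Song~\cite{blss}. A matrix version of the Lee--Sidford barrier appears in~\cite{songzhang}. Path following with approximate residuals and lazy updates comes from~\cite{cls,lsz,brand,lv}. The parts we believe to be new are the surrogate of Lemma~\ref{lem:mm}, the barrier~\eqref{eq:barrier} with the bound~\eqref{eq:sandwich}, and the representation~\eqref{eq:implicit}, which lets us move a dense matrix variable without forming it.

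\section{Conclusion}

The multiplicative updates of~\cite{denisov,rush} suggested that an optimal matrix mechanism need not cost much more than a matrix square root. Theorem~\ref{thm:main} confirms this in classical arithmetic, up to logarithmic factors. It does so for every workload, at high accuracy, and for the worst-case error as well as the mean squared error.

The result has limits. With fast multiplication, a gap remains between $N^\omega$ and $N^{5/2}$, because each of our $\tO(\sqrt N)$ moves reads a dense matrix. We have not analyzed bit complexity. Our powers of $\ell$ are large, and we make no claim that the algorithm is practical as written. Lemma~\ref{lem:mm} can be used independently of these choices: any solver for the least-squares surrogate yields an optimal mechanism to accuracy $\varepsilon$ after $O(\ell)$ calls.

\end{document}
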